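# Linear convergence of parallel projections onto convex sets that are transversal up to finitely many directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crombez proved the convergence in $\mathbb R^m$, without a rate, of a parallel projection method that projects from points off the diagonal of a product space. We give a method of this kind that converges in norm, in every real Hilbert space, to the nearest point of the (nonempty) intersection. Suppose that the sets keep a common point under all small translations satisfying $p$ linear equations, which need not be known. Then the distances from the iterates to the individual sets decrease at a linear rate, governed by $p$ and a stability constant but not by the dimension. No error bound is assumed, and in $\mathbb R^m$ the condition always holds for some $p$. For fixed $p\ge1$, the dependence on the stability constant has optimal order among deterministic methods in high dimension. Already for $p=1$, deterministic methods that project only from a bounded region, as Crombez's does, have a worst-case residual of order at least $k^{-2}$ after $k$ steps in high dimension.

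*Mathematics Subject Classification:* 65B99, 90C25.

*Key words and phrases:* projections onto convex sets, convex feasibility problem, speed of convergence, transversality.

## 1. Introduction

Let $C_1,\dots,C_r$ be closed convex sets in a real Hilbert space $H$, with nonempty intersection $C^*$, and let $P_j$ be the projection onto $C_j$. A projection method uses the $P_j$ to approach $C^*$ from a starting point $x_0$. We count its work in *rounds*, each consisting of one projection onto every set. We put $d_0=d(x_0,C^*)$ and measure progress by the residual

$$\varphi(x)=\Big(\frac1r\sum_{j=1}^r|x-P_jx|^2\Big)^{1/2}.$$

Following Pierra [17], we work in $\mathcal H=H^r$, with inner product $\langle Z,Z'\rangle=\frac1r\sum_j\langle z_j,z_j'\rangle$ and norm $\|\cdot\|$. The problem is then to intersect $\mathcal F=C_1\times\dots\times C_r$ with the diagonal $\mathcal D=q(H)$, where $q(x)=(x,\dots,x)$.

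The usual methods become slow when the sets meet at a small or zero angle. To counter this "tunneling effect", Crombez [6] projected onto $\mathcal F$ from a point $Z_k$ whose projection onto $\mathcal D$ is the current iterate $X_k$. His theorem states that, for $H=\mathbb R^m$, the resulting sequence converges to some point of the intersection. It gives no rate, and his parameters force $\|Z_k-X_k\|\to0$.

The known dimension-free linear rates for general projection methods rest on a local error bound $d(x,C^*)\le K\varphi(x)$; see [3], [4] and, for extrapolated methods, [2]. Smooth boundaries and an interior point permit superlinear convergence in $\mathbb R^m$ [5], while weaker error bounds give sublinear estimates [11]. Nesterov's method [14], applied to $\varphi^2$, always gives a residual $O(d_0/k)$, and the optimal rates under Hölder error bounds can be attained without knowing the bound [10].

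Without an error bound, cutting planes give a linear rate that deteriorates with the dimension; see [15] for sharp results. The dimension can be replaced by the number of dual variables when a small block of these is given in advance [8], [23]. For linear equations more is true: conjugate gradients overcome a few small singular values without being told the singular vectors [1].

We obtain a result of this last kind for arbitrary closed convex sets. Let $\mathcal N$ be the closed linear span of $\mathcal F\cup\mathcal D$.

**Definition.** Let $p\ge0$ be an integer and $\kappa\ge1$. The problem is *$(p,\kappa)$-stable* if there are a positive number $R\ge d_0$ and a closed subspace $\mathcal V\subset\mathcal N$, of codimension at most $p$ in $\mathcal N$, with the following property. For each $T=(t_1,\dots,t_r)\in\mathcal V$ with $\|T\|\le R/\kappa$ there is an $x\in H$ such that

$$|x-x_0|\le R,\qquad x+t_j\in C_j\quad(j=1,\dots,r).\tag{1}$$

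For $p=0$ this is the classical transversality condition, in its relative form (see [3], [18]). For $p\ge1$ it is much weaker. For example, a hyperplane and any closed convex set meeting it form a $(1,3)$-stable problem. This includes Hundal's example [9], where alternating projections fail to converge in norm. It also includes the positive cone of $\ell^2$ together with $a^\perp$, where all $a_i>0$. There $C^*=\{0\}$, although the residuals of the coordinate vectors tend to zero, so no error bound holds. In $\mathbb R^m$ every problem is $(rm,1)$-stable, with $\mathcal V=\{0\}$.

Our algorithm needs none of $p,\kappa,R,\mathcal V$. Its output $x_k$ after $k$ rounds always converges in norm to $P_{C^*}x_0$. Whenever the problem is $(p,\kappa)$-stable,

$$\varphi(x_k)\le7d_0\,e^{-c_0k/\Gamma},\qquad\Gamma=(p+1)(\kappa+p^2)\log^2(p+2),\tag{2}$$

where $c_0>0$ is absolute.

We also prove two lower bounds for deterministic methods in high dimension. For $p\ge1$ and $\kappa\ge8$, the exponent cannot be of larger order than $k/(p\kappa)$. Moreover, an estimate such as (2) requires projections from exponentially distant points, already for $p=1$. It is therefore out of reach for the algorithm of [6], and for every deterministic method that projects from a bounded or polynomially growing region.

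The idea is as follows. We keep a point of $\mathcal F$ and look for a second one whose deviation from $\mathcal D$ is nearly opposite. If we find one, a convex combination halves the deviation, in the manner of Robinson's argument [18]. Otherwise we learn either that we must search farther away, or a direction in which transversality is poor. In the latter case we change the norm in that direction. A determinant limits the number of changes.

Such changes of norm are familiar from rescaling algorithms for finite-dimensional conic systems [7], [16]. The deletion of vectors of small leverage goes back to Vaidya [20]. The alternative between a descent step and a deep cut in Lemma 2 is a form of Nesterov's acceleration that appears in [15, Section 4.3]. Subroutines that either improve a point or return an affine certificate are used in [10]. What we add is a rescaling of rank $O(p)$ that finds the exceptional directions from projections alone, with a count of rounds that does not involve the dimension.

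Section 2 constructs the algorithm, and Section 3 proves its convergence and (2). Section 4 contains examples, the lower bounds and two refinements. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Description of the algorithm

A round is one evaluation of $P_{\mathcal F}Z=(P_1z_1,\dots,P_rz_r)$, and $\varphi(x)=d(q(x),\mathcal F)$. Put $Q=I-P_{\mathcal D}$ and $\mathcal E=\mathcal N\cap\mathcal D^\perp=Q\mathcal N$. The space $\mathcal E$ need not be known, since the vectors constructed below belong to it automatically.

Fix a centre $c\in H$ and an accuracy $\mu\in(0,\frac12]$. Consider the closed convex set $\mathcal K=(\mathcal F-q(c))\times\mathcal E$ in $\mathcal H\times\mathcal H$. For $\xi=(Z-q(c),Y)\in\mathcal K$ put

$$L\xi=Q(Z-q(c))+\mu Y=QZ+\mu Y\in\mathcal E.$$

We use the following regularized dual of the nearest point problem:

$$\Psi(U)=\max_{\xi\in\mathcal K}\Big(\langle U,L\xi\rangle-\tfrac12\|\xi\|^2\Big),\qquad U\in\mathcal E.\tag{3}$$

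**Lemma 1.** *The maximum in (3) is attained at*

$$\xi(U)=\big(P_{\mathcal F}(q(c)+U)-q(c),\ \mu U\big).$$

*The function $\Psi$ is convex, and its gradient $L\xi(U)$ is $2$-Lipschitz. Moreover, $\Psi(0)\le0$ and $\Psi\ge-\frac12d(c,C^*)^2$.*

PROOF. Since $QU=U$, completing the square gives the maximizer. Hence $L\xi(U)=QP_{\mathcal F}(q(c)+U)+\mu^2U$ is a subgradient of the convex function $\Psi$. It is $(1+\mu^2)$-Lipschitz in $U$, and is therefore the gradient. Clearly $\Psi(0)\le0$. For the last assertion take $\xi=(q(P_{C^*}c)-q(c),0)$. □

Thus $\Psi(U)$ and $\nabla\Psi(U)$ cost one round, performed at an off-diagonal point as in [6].

Given $\kappa\ge1$, a scale $\rho>0$ and a possibly empty list $S_1,\dots,S_n\in\mathcal E$, put

$$\sigma=240\kappa\rho,\qquad\tau=\frac\rho\sigma,\qquad B=\sigma^2I+\sum_{i=1}^nS_i\otimes S_i,\qquad M=\frac1{2n+2}\sum_{i=1}^nS_i.$$

Here $(S\otimes S)U=\langle S,U\rangle S$. The norms $\|G\|_B=\langle G,BG\rangle^{1/2}$ and $\|U\|_*=\langle U,B^{-1}U\rangle^{1/2}$ are dual to each other. Since $S_i\otimes S_i\le B$, we have $\|S_i\|_*\le1$ and $\|M\|_*\le1$.

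For $A\in\mathcal E$ and $\xi\in\mathcal K$ let

$$f(U)=\frac{\Psi(U)}{\rho^2}+\langle A,U\rangle,\qquad\ell_\xi(U)=\Big\langle\frac{L\xi}{\rho^2}+A,U\Big\rangle-\frac{\|\xi\|^2}{2\rho^2}.$$

Then $\ell_\xi\le f$, with equality at $U$ when $\xi=\xi(U)$.

**Procedure Search$(A)$.** Start with $\bar U=W=0$ and $\beta=0$, and repeat the following steps.

(i) Put $V=BW$ and $U=(1-\tau)\bar U+\tau V$. Compute $\xi=\xi(U)$, $\ell=\ell_\xi$ and $G=\nabla f(U)$.

(ii) IF $f(U)-\frac14\rho^2\|G\|^2\le(1-\tau)\beta-5\tau$, make a *descent step*:

$$\bar U\leftarrow U-\tfrac12\rho^2G,\qquad\beta\leftarrow(1-\tau)\beta-5\tau.$$

If now $\beta\le-4$, return $\bar U$.

(iii) ELSE make a *cut*. If $G=0$, return $\xi$. Otherwise put

$$\delta=\ell(V)+7-\tfrac12\ell(M),\qquad t=\delta/\|G\|_B^2,\qquad W\leftarrow W-tG.$$

If $\sum t\delta\ge225$, return $\sum t\xi/\sum t$. The sums run over all cuts made so far in this call.

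**Lemma 2.** *Suppose that $\|A\|_B\le1$ and that $\Psi(S_i)\le2\rho^2$ for all $i$. Then Search stops after $O(\kappa+n^2)$ rounds. It returns either a point $U\in\mathcal E$ with $f(U)\le-4$, or a point $\xi'\in\mathcal K$ with*

$$\|\xi'\|^2\le28\rho^2,\qquad\|\rho^{-2}L\xi'+A\|_B\le\tfrac12.\tag{4}$$

PROOF. We have $f(0)\le0$, and $\nabla f$ is $2\rho^{-2}$-Lipschitz. The descent lemma therefore shows that $f(\bar U)\le\beta$ throughout. After $k$ descent steps $\beta+5=5(1-\tau)^k$, so there are $O(\kappa)$ such steps.

At a cut, $f(U)=\ell(U)\le(1-\tau)\beta+\tau\ell(V)$. As the test in (ii) failed,

$$\ell(V)>-5+\tfrac14\tau\sigma^2\|G\|^2.$$

If $G=0$, then $\ell$ is constant, so $\|\xi\|^2<10\rho^2$ and (4) holds.

Suppose that $G\ne0$. The numbers $b_0=3-\ell(0)$ and $b_i=3-\ell(S_i)$ are nonnegative, because $f(S_i)\le3$. Hence

$$\sum_{i=1}^n|\langle G,S_i\rangle|=\sum_{i=1}^n|b_0-b_i|\le(n+2)b_0+\sum_{i=1}^nb_i=(2n+2)(3-\ell(M)).$$

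With $\gamma_1=\sqrt{\tau/2}$ and $\gamma_2=1/(4n+4)$ we obtain

$$\delta>\tfrac12+\tfrac14\tau\sigma^2\|G\|^2+\tfrac12(3-\ell(M))\ge\gamma_1\sigma\|G\|+\gamma_2\sum_i|\langle G,S_i\rangle|.\tag{5}$$

Thus $t>0$ and $t\delta=\delta^2/\|G\|_B^2\ge\min(\gamma_1,\gamma_2)^2$. There are consequently $O(\kappa+n^2)$ cuts.

It remains to check (4) for the weighted mean. The definition of $\delta$ gives $\langle G,V\rangle=\delta-7-\frac12\ell(0)+\frac12\langle G,M\rangle$, whence

$$\|W-tG\|_B^2=\|W\|_B^2-t\delta+t(14+\ell(0))-t\langle G,M\rangle.$$

Sum over the cuts, and write $\bar t=\sum t$ and $\bar\ell=\sum t\ell/\bar t$. For the final $W=-\sum tG$ we get

$$\bar t\,(14+\bar\ell(0))=\|W\|_B^2+\sum t\delta-\langle W,M\rangle\ge\|W\|_B^2+225-\|W\|_B\ge29\|W\|_B.$$

In particular $\bar\ell(0)\ge-14$, and convexity gives $\|\xi'\|^2\le-2\rho^2\bar\ell(0)\le28\rho^2$. Since $\bar\ell(0)\le0$, we also have $\|\rho^{-2}L\xi'+A\|_B=\|W\|_B/\bar t\le14/29$. □

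In the next procedure, $\sigma$ and $B$ are always formed from the current scale and list.

**Procedure Solve$(c,\mu,p,\kappa)$.** Start with $\xi=\xi(0)$, $\rho=\rho_0=\varphi(c)$ and an empty list.

(i) If $\rho_0\le\mu\rho$, return $c$. Otherwise, if $\|L\xi\|\le\mu\rho$, return $q^{-1}(P_{\mathcal D}Z)$, where $\xi=(Z-q(c),Y)$.

(ii) Put $\theta=\|L\xi\|_B/\rho^2$. Let $A=L\xi/\|L\xi\|_B$ if $\theta\le1$, and $A=0$ otherwise. Call Search$(A)$.

- **a.** If it returns $\xi'$, replace $\xi$ by $(\xi+\theta\xi')/(1+\theta)$ when $\theta\le1$, and by $\xi'$ when $\theta>1$.
- **b.** If it returns $U$ with $\langle A,U\rangle\ge-2$, double $\rho$.
- **c.** If it returns $U$ with $\langle A,U\rangle<-2$, append $S=2U/\|U\|_*$ to the list.

(iii) While some entry has $\|S_i\|_*^2\le\frac12$, delete one such entry and update $B$. If more than $4p$ entries remain, *give up*. Otherwise go to (i).

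**Lemma 3.** *Throughout Solve,*

$$\rho_0\le\rho\le d(c,C^*),\qquad\xi\in\mathcal K,\qquad\|\xi\|^2\le28\rho^2,\qquad\Psi(S_i)\le2\rho^2.\tag{6}$$

*For any values of $p$ and $\kappa$, a returned point $y$ satisfies*

$$\varphi(y)\le7\mu\,d(c,C^*),\qquad|y-c|\le6\,d(c,C^*).\tag{7}$$

PROOF. Initially $\|\xi\|=\rho_0=\varphi(c)\le d(c,C^*)$, so (6) holds. As long as it holds, Lemma 2 applies. Case a preserves (6) by convexity. In case b we have $\Psi(U)\le-2\rho^2$, so $d(c,C^*)\ge2\rho$ by Lemma 1. In case c we have $\|U\|_*>2$, so $S$ lies between $0$ and $U$. Then $f(S)\le0$, which gives $\Psi(S)\le-\rho^2\langle A,S\rangle\le2\rho^2$.

If $c$ is returned, (7) is immediate. Otherwise $|y-c|\le\|\xi\|\le6\rho$ and $\varphi(y)\le\|QZ\|\le\|L\xi\|+\mu\|Y\|\le7\mu\rho$. □

To dispense with $p$ and $\kappa$, order the pairs $(a,b)$ of nonnegative integers by nondecreasing weight

$$w(a,b)=(a+1)^2\,2^{3a+b}.$$

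The procedure **Solve$(c,\mu)$** runs Solve$(c,\mu,2^a-1,2^{2a+b})$ for these pairs in turn, until one run returns a point.

**Algorithm.** Let $z_0=x_0$ and

$$z_{l+1}=\frac1{l+2}\,x_0+\frac{l+1}{l+2}\cdot\frac1r\sum_{j=1}^rP_jz_l.\tag{8}$$

In stage $i=0,1,2,\dots$, continue (8) up to $c_i=z_{2^i}$, put $\mu_i=2^{-2^i}$, and compute $y_i=\mathrm{Solve}(c_i,\mu_i)$. Let $x_k$ be the last $y_i$ obtained within the first $k$ rounds, or $x_0$ if there is none. All rounds are counted, including those of runs that give up.

## 3. Convergence of the constructed sequence

We first bound the cost of a run, with no assumption on the sets. We then show that stability prevents the run from giving up.

### A. The number of rounds

**Lemma 4.** *Solve$(c,\mu,p,\kappa)$ returns a point or gives up within $O\big((p+1)(\kappa+p^2)\log(1/\mu)\big)$ rounds.*

PROOF. We may assume $\rho_0>0$. Put $\Lambda=\log_2(2/\mu)$, and let $N_a,N_b,N_c$ count the three cases up to any given moment. Before each doubling $\rho<\rho_0/\mu$, so $N_b\le\Lambda$.

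To bound $N_c$, we first bound the entries $S$ of the list. Inserting $\xi(0)+(0,\mu S)$ in (3) gives

$$2\rho^2\ge\Psi(S)\ge\tfrac12\mu^2\|S\|^2-\rho\|S\|-\tfrac12\rho^2.$$

If $\|S\|\ge\rho$, this implies $\mu^2\|S\|^2\le7\rho\|S\|$. In either case $\|S\|\le7\rho/\mu^2\le\sigma/\mu^2$. Consider

$$\Phi=\log_2\det(B/\sigma^2)-n.$$

The determinant is that of a finite-rank perturbation of the identity, and equals $\det\big(I_n+\sigma^{-2}(\langle S_i,S_j\rangle)_{i,j}\big)$. As $n\le4p+1$ at all times, Hadamard's inequality gives

$$\Phi\le\sum_i\log_2\big(1+\|S_i\|^2/\sigma^2\big)\le4(4p+1)\Lambda.\tag{9}$$

Initially $\Phi=0$. Appending $S$ multiplies the determinant by $1+\|S\|_*^2=5$, so it raises $\Phi$ by more than $1$. Deleting $S_i$ multiplies the determinant by $1-\|S_i\|_*^2\ge\frac12$, so it does not lower $\Phi$. Doubling $\rho$ lowers $\Phi$ by at most $2n\le8p$. Therefore

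$$N_c\le\Phi+8pN_b\le(24p+4)\Lambda.\tag{10}$$

Finally consider $\theta=\|L\xi\|_B/\rho^2$. Initially $\theta\le240\kappa$, and at each call of Search we have $\theta\ge\sigma\|L\xi\|/\rho^2>240\kappa\mu$. In case a with $\theta\le1$, the new value of $L\xi$ is

$$\frac{\theta\rho^2}{1+\theta}\big(A+\rho^{-2}L\xi'\big).$$

By (4), $\theta$ is at least halved. The same holds when $\theta>1$, since the new value is then at most $\frac12$.

Deletions do not increase $\theta$. Neither does case b, which at most doubles $\|L\xi\|_B$ and multiplies $\rho^2$ by $4$. Case c multiplies $\theta$ by at most $\sqrt5<4$, because $B+S\otimes S\le5B$. It follows that

$$N_a\le2N_c+\Lambda.\tag{11}$$

Search is thus called $O((p+1)\Lambda)$ times, always with $n\le4p$. Lemma 2 completes the proof. □

### B. The length of the list

We call the problem *$(p,\kappa)$-stable with tolerance $\mu$* if the definition holds with the inclusions in (1) replaced by $d(q(x)+T,\mathcal F)\le\mu R$. This is weaker than stability, and it persists when $p$ or $\kappa$ is increased. Every problem is $(0,1/\mu)$-stable with tolerance $\mu$: take $\mathcal V=\mathcal N$ and $x=P_{C^*}x_0$.

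**Lemma 5.** *If the problem is $(p,\kappa)$-stable with tolerance $\mu$ and $|c-x_0|\le2d_0$, then Solve$(c,\mu,p,\kappa)$ does not give up.*

PROOF. We claim that every appended vector satisfies

$$\|P_{\mathcal V}S\|\le120\kappa\rho.\tag{12}$$

In case c we have $A\ne0$, and so $\theta\le1$. In the norms used just before $S$ is appended, this gives $|\langle S,L\xi\rangle|\le\|S\|_*\|L\xi\|_B\le2\rho^2$.

Choose $T\in\mathcal V$ with $\|T\|\le R/\kappa$ and $\langle S,T\rangle=(R/\kappa)\|P_{\mathcal V}S\|$. Take $x$ from the definition, and write $q(x)+T=Z+\Delta$ with $Z\in\mathcal F$ and $\|\Delta\|\le\mu R$. Then $\Delta\in\mathcal N$, so

$$\xi_T=(Z-q(c),\ Q\Delta/\mu)\in\mathcal K,\qquad L\xi_T=QT.$$

Since $\|Z-q(c)\|\le3R+R+R/2$, we have $\|\xi_T\|\le5R$. Also $\rho\le d(c,C^*)\le3R$, so $\lambda=\rho/(5R)$ lies in $(0,1)$. The point $(1-\lambda)\xi+\lambda\xi_T$ of $\mathcal K$ has squared norm at most $(\sqrt{28}+1)^2\rho^2\le40\rho^2$. Inserting it in (3) yields

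$$2\rho^2\ge\Psi(S)\ge-2\rho^2+\frac{\rho}{5\kappa}\|P_{\mathcal V}S\|-20\rho^2,$$

which is (12). As $\rho$ never decreases, $\|P_{\mathcal V}S_i\|\le\sigma/2$ holds for all entries at all times.

Regard $K=\sigma^{-2}\sum_iS_i\otimes S_i$ as an operator on $\mathcal N$. The operator $K(I+K)^{-1}$ is bounded above by both $I$ and $K$. In computing its trace, use the first bound on $\mathcal N\cap\mathcal V^\perp$ and the second on $\mathcal V$. This gives

$$\sum_i\|S_i\|_*^2=\operatorname{tr}K(I+K)^{-1}\le p+\sigma^{-2}\sum_i\|P_{\mathcal V}S_i\|^2\le p+\frac n4.$$

After the deletions the left side is at least $n/2$. Hence $n\le4p$. □

**Lemma 6.** *Let $|c-x_0|\le2d_0$. Then Solve$(c,\mu)$ returns a point satisfying (7) after finitely many rounds. If the problem is $(p,\kappa)$-stable with tolerance $\mu$, it uses $O(\Gamma\log(1/\mu))$ rounds, with $\Gamma$ as in (2).*

PROOF. Take $a\ge0$ minimal with $2^a\ge p+1$, and then $b\ge0$ minimal with $2^{2a+b}\ge\kappa$. The weight $w^*$ of this pair is $O(\Gamma)$, and by Lemma 5 its run does not give up.

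By Lemma 4, the run of any pair $(a',b')$ costs $O(2^{3a'+b'}\log(1/\mu))$ rounds. Summing first over $b'$, we find

$$\sum_{w(a',b')\le w^*}2^{3a'+b'}\le\sum_{a'\ge0}\frac{2w^*}{(a'+1)^2}\le4w^*.$$

This proves the bound. It applies to every problem with $p=0$ and $\kappa=1/\mu$, which proves termination. □

We can now state the main result.

**Theorem 1.** *Let $C_1,\dots,C_r$ be closed convex subsets of a real Hilbert space $H$, with nonempty intersection $C^*$, and let $x_0\in H$. The sequence $\{x_k\}$ constructed in Section 2 has the following properties.*

(i) *It converges in norm to $P_{C^*}x_0$.*

(ii) *For every $(p,\kappa)$ for which the problem is $(p,\kappa)$-stable, and every $k\ge0$,*

$$\varphi(x_k)\le7d_0\exp\Big(-\frac{c_0k}{(p+1)(\kappa+p^2)\log^2(p+2)}\Big),$$

*where $c_0>0$ is absolute. Such a pair always exists when $H=\mathbb R^m$.*

(iii) *If such a pair is known, and Solve$(c_i,\mu_i,p,\kappa)$ is used in stage $i$, then (i) remains true and the estimate for that pair holds without the factor $\log^2(p+2)$.*

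PROOF. Put $x^*=P_{C^*}x_0$. The map $\frac1r\sum_jP_j$ is nonexpansive, with fixed point set $C^*$. Wittmann's theorem [21] states that the iteration (8), for any nonexpansive map of $H$ with a fixed point, converges in norm to the fixed point nearest to $x_0$. Thus $c_i\to x^*$. By induction $|z_l-x^*|\le d_0$, so $d(c_i,C^*)\le d_0$ and $|c_i-x_0|\le2d_0$.

By Lemma 6 every stage is finite, and (7) gives

$$|y_i-x^*|\le7|c_i-x^*|\to0,\qquad\varphi(y_i)\le7d_0\,2^{-2^i}.$$

This proves (i).

Under the assumption of (ii), stages $0,\dots,i$ together use at most $K_0\Gamma2^i$ rounds, with $K_0$ absolute. If $i$ is the last stage completed within $k$ rounds, then $k<K_0\Gamma2^{i+1}$, and hence

$$\varphi(x_k)\le7d_0\,2^{-k/(2K_0\Gamma)}.$$

If no stage is complete, then $k<K_0\Gamma$, and the same bound follows from $\varphi(x_0)\le d_0$. For (iii), use Lemmas 4 and 5 in place of Lemma 6. □

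## 4. Examples and concluding remarks

### A. Stable problems

Let $x^*\in C^*$, $\vartheta>0$ and $\varepsilon\ge0$. Suppose that for each $j\ge2$ there is a closed subspace $H_j\subset H$ of finite codimension $p_j$ such that

$$d(x^*+h,C_j)\le\varepsilon\qquad(h\in H_j,\ |h|\le\vartheta).\tag{13}$$

Nothing further is required of $C_1$. Put

$$p=\sum_{j\ge2}p_j,\qquad R=|x_0-x^*|+\vartheta,\qquad\kappa=\sqrt{2r}\,R/\vartheta,$$

and let $\mathcal V=\{T\in\mathcal N:t_j-t_1\in H_j\text{ for }j\ge2\}$. If $\|T\|\le R/\kappa$, then $|t_1|\le\vartheta$ and $|t_j-t_1|\le\vartheta$. The choice $x=x^*-t_1$ shows that the problem is $(p,\kappa)$-stable with tolerance $\varepsilon/R$.

With $\varepsilon=0$ this covers the hyperplane examples of the introduction, on taking $\vartheta$ large. It also covers an arbitrary closed convex set together with the cube $[0,1]^m$, whenever some solution has all but $p$ of its coordinates in $[\vartheta,1-\vartheta]$. The exceptional coordinates need not be known.

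Next suppose that $d(x^*+h,C_j)=O(|h|^s)$ for small $h\in H_j$, where $s\ge1$. We can then take $\varepsilon=\mu R$ and $\vartheta$ of order $\mu^{1/s}$. By Lemma 6, Solve$(x_0,\mu)$ reaches the residual $7\mu d_0$ in $O(\mu^{-1/s}\log(1/\mu))$ rounds, with a constant depending on the problem. Thus flatter walls of the tunnel give a better bound.

There is also a qualitative criterion. Let $\mathcal V$ be closed and of codimension $p$ in $\mathcal N$. Suppose that for each $T\in\mathcal V$ the sets $C_j-\lambda t_j$ have a common point for some $\lambda>0$. Take $R=d_0+1$. The set of $T\in\mathcal V$ for which (1) is solvable is convex and absorbing, and it is closed by weak compactness. By Baire's theorem it is a neighbourhood of $0$ in $\mathcal V$. Hence the problem is $(p,\kappa)$-stable for some $\kappa$.

### B. Comparison with other methods

Here $r=2$, $H=\mathbb R^m$ and $x_0=0$. A *deterministic method* chooses in each round one point to project onto each set, as an arbitrary function of the earlier answers. After $k$ rounds it outputs a point $x$. We use the rotation argument of Nemirovsky and Yudin [13]. The division of a chain between two oracles in Theorem 2 follows [22].

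Number the coordinates of $\mathbb R^{N+1}$ from $0$ to $N$. Call closed convex sets $K_1,K_2\subset\mathbb R^{N+1}$ a *chain of radius $D\in(0,\infty]$* if the following holds for $1\le i\le N$: when $|z|\le D$ and $z_i=\dots=z_N=0$, all coordinates of $P_{K_1}z$ and $P_{K_2}z$ with index greater than $i$ vanish.

**Lemma 7.** *Let such a chain and a deterministic method be given, with $k<N$ and $m\ge N+2k+2$. There is a linear isometry $J:\mathbb R^{N+1}\to\mathbb R^m$ such that, for $C_j=JK_j$, the method either projects a point of norm greater than $D$ or outputs an $x$ with $(J^*x)_N=0$.*

PROOF. We choose the images $e_0,\dots,e_N$ of the coordinate vectors successively, starting with any unit vector $e_0$. In round $i$, take a unit vector $e_i$ orthogonal to the earlier ones and to all points submitted so far, including those of round $i$. Answer a point $z$ submitted for $C_j$ by

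$$\sum_{l\le i}(P_{K_j}\zeta)_l\,e_l,\qquad\zeta=(\langle z,e_0\rangle,\dots,\langle z,e_{i-1}\rangle,0,\dots,0).$$

Stop when a submitted point has norm greater than $D$, or when the output is produced. Complete the orthonormal system by vectors orthogonal to all submitted points and to the output, if there is one. The bound on $m$ permits these choices. Since $P_{C_j}=JP_{K_j}J^*$, the chain property shows that all answers were correct. □

**Theorem 2.** *Let $p,k\ge1$, $\kappa\ge8$ and $m\ge3k+3p+2$. For every deterministic method there is a $(p,\kappa)$-stable problem, consisting of two affine subspaces with $d_0=1$, for which the output after $k$ rounds satisfies*

$$\varphi(x)\ge\frac1{2p\kappa}\exp\Big(-\frac{4k}{p\kappa}\Big).$$

PROOF. Put $\omega=\kappa/4$, $\vartheta=1-1/\omega$, $l=\lceil k/(2p)\rceil$ and $N=p(2l+1)$, so that $k<N\le k+3p$. Let $w_1,\dots,w_N$ consist of $p$ consecutive copies of the block $(\alpha\vartheta^{|j|})_{j=-l}^l$, with $\alpha>0$ chosen so that $\sum w_i^2=1$. Summing geometric series gives $1\le2p\omega\alpha^2$, and then

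$$\sum_iw_i^{-2}\le2p\omega\alpha^{-2}\vartheta^{-2l}\le4p^2\omega^2\vartheta^{-2l}.\tag{14}$$

Write $z_i=w_iu_i$ for $i\ge1$. Define $K_1$ by $z_0=0$, $u_1=1$ and $u_i=u_{i+1}$ for even $i$. Define $K_2$ by $z_0=0$ and $u_i=u_{i+1}$ for odd $i$. In both cases $1\le i<N$. The equations of each set involve disjoint groups of coordinates, so the sets form a chain of infinite radius.

Apply Lemma 7. The only solution is $x^*=\sum w_ie_i$. For $x=\sum w_iu_ie_i+x_\perp$, with $x_\perp$ orthogonal to $e_1,\dots,e_N$, we have

$$2\varphi(x)^2=2|x_\perp|^2+w_1^2(u_1-1)^2+\sum_{i=1}^{N-1}\frac{(u_i-u_{i+1})^2}{w_i^{-2}+w_{i+1}^{-2}}.\tag{15}$$

At the output $u_N=0$, so $1=(1-u_1)+\sum(u_i-u_{i+1})$. The Cauchy–Schwarz inequality gives $1\le4\varphi(x)^2\sum w_i^{-2}$. By (14), $\varphi(x)\ge\vartheta^l/(p\kappa)$. The stated bound follows from $l\le k/(2p)+1$ and $\vartheta\ge\max(\frac12,e^{-8/\kappa})$.

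It remains to prove stability. Let $H_0$ be spanned by the $p$ vectors $\sum w_ie_i$, each sum being taken over one block. Let $h=\sum w_iu_ie_i+h_\perp$. Renumber one half of a block as $j=0,\dots,l$, starting from its middle, and put $a_j=w_j(u_j-u_0)$ and $b_j=w_j(u_j-u_{j-1})$. Then $a_0=0$ and $a_j=\vartheta a_{j-1}+b_j$, so $\sum a_j^2\le\omega^2\sum b_j^2$. In (15), applied to $x^*+h$, the term linking $j-1$ and $j$ is at least $b_j^2/2$. Summing over all half blocks gives

$$d(h,H_0)\le2\omega\,\varphi(x^*+h)=\tfrac\kappa2\,\varphi(x^*+h).$$

Put $\mathcal L=\mathcal F-q(x^*)$ and $\mathcal V=\mathcal L+q(H_0^\perp)$. This subspace has codimension at most $p$ in $\mathcal N=\mathcal L+\mathcal D$. Let $T\in\mathcal L+q(h)$, with $h\perp H_0$ and $\|T\|\le2/\kappa$. Then $\varphi(x^*+h)=d(q(h),\mathcal L)\le\|T\|$, so $|h|\le1$. Thus $x^*-h$ satisfies (1) with $R=2$. □

For each fixed $p\ge1$, the exponent in Theorem 1(ii) therefore has the best possible order in $\kappa$ among dimension-free bounds. When $\kappa\ge\max(8,p^2)$, the exponent in Theorem 1(iii) is optimal up to an absolute factor.

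**Theorem 3.** *Let $k\ge1$, $0<D<\infty$ and $m\ge3k+3$. For every deterministic method there is a $(1,3)$-stable problem with $d_0\le1$ on which, within $k$ rounds, the method either projects a point of norm greater than $D$ or outputs an $x$ with*

$$\varphi(x)\ge\frac1{10(D+1)(k+1)^2}.$$

PROOF. Put $N=k+1$, $\beta=1/(2N^{3/2})$, $b_i=(2N-i)\beta$ and $\eta=\beta/(D+1)$. Let

$$K_1=\{z:z_0=0\},\qquad K_2=\{z:z_0\ge\eta(b_i-z_i)\text{ for }1\le i\le N\}.$$

Both sets contain $z^*=(0,b_1,\dots,b_N)$, and $|z^*|\le1$.

Let $|z|\le D$ and $z_i=\dots=z_N=0$. Let $z'$ be the projection of $z$ onto the polyhedron given by the first $i$ inequalities of $K_2$. Then $z'-z$ is a nonnegative combination of their inward normals. Hence $z'_l=0$ for $l>i$, and

$$z_i'\le\eta(z_0'-z_0)\le\eta|z-z^*|\le\beta.$$

Consequently $z_0'\ge\eta(b_i-\beta)\ge\eta b_l$ for $l>i$. So $z'=P_{K_2}z$, and the sets form a chain of radius $D$.

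Apply Lemma 7. If $\zeta=J^*x$ has $\zeta_N=0$, then $d(x,C_1)\ge|\zeta_0|$ and $\sqrt2\,d(x,C_2)\ge\eta b_N-\zeta_0$. Therefore

$$\sqrt6\,\varphi(x)\ge d(x,C_1)+\sqrt2\,d(x,C_2)\ge\eta b_N=\frac1{4(D+1)N^2},$$

which gives the bound.

For stability, note that $t_1-t_2$ lies in the range of $J$ for every $T\in\mathcal N$. Let $\mathcal V=\{T\in\mathcal N:\langle t_1-t_2,e_0\rangle=0\}$. If $T\in\mathcal V$ and $\|T\|\le2/3$, then $|t_2|<1$, and $Jz^*-t_2$ satisfies (1) with $R=2$. □

In Crombez's algorithm no iterate is farther from a given solution than the starting point, by [6, (24) and (28)], and $\|Z_k-X_k\|$ is bounded by a fixed parameter. Theorem 3 thus applies to it with $D$ independent of $k$. Its worst-case residual on $(1,3)$-stable problems with $d_0\le1$ is at least of order $k^{-2}$. On the same class, Theorem 1 gives $7e^{-c_1k}$, with $c_1>0$ absolute.

### C. Two refinements

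If the sets are transversal, but only with a very large constant $\kappa_0$, the exceptional directions cause a delay that does not depend on the accuracy.

**Proposition 1.** *If the problem is both $(p,\kappa)$-stable and $(0,\kappa_0)$-stable, then Solve$(x_0,\mu,p,\kappa)$ returns a point with residual at most $7\mu d_0$ within*

$$O\Big((\kappa+p^2)\big(\log(1/\mu)+(p+1)\log(2\kappa_0)\big)\Big)$$

*rounds.*

PROOF. Assume $\rho_0>0$, and let $R$ belong to the $(0,\kappa_0)$-stability. Put $T_0=P_{\mathcal F}q(x_0)-q(x_0)$, and take $x$ as in (1) for $T=-RT_0/(\kappa_0\rho_0)$. Combine $q(x_0)+T_0$ and $q(x)+T$ with weights $1-\lambda$ and $\lambda=\kappa_0\rho_0/(R+\kappa_0\rho_0)$. The result lies in $\mathcal F\cap\mathcal D$, so $d_0\le\lambda R\le\kappa_0\rho_0$. By (6), $N_b\le\log_2\kappa_0$.

The proof of (12) did not use the value of $\sigma$. With $\mathcal V=\mathcal N$ it gives $\|S_i\|\le120\kappa_0\rho\le\kappa_0\sigma$. The first inequalities in (9) and (10) now yield $N_c=O((p+1)\log(2\kappa_0))$. The assertion follows from (11) and Lemmas 2, 3 and 5. □

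If only rounds are counted and exact centroids may be computed, the term $p^2$ can be reduced.

**Proposition 2.** *There is a deterministic variant of Search, using centroids of Gaussian measures restricted to polyhedra, for which Theorem 1(iii) holds with denominator $(p+1)(\kappa+p\log(p+2))$.*

PROOF. Put $\Pi(Z,w)=\sigma Z+\sum w_iS_i$, so that $\Pi\Pi^*=B$. Let $\nu$ be the centred Gaussian law under which the coordinates of $Z$ and $w$ are independent, with standard deviations $\gamma_1/2$ and $1$ respectively.

Suppose that cuts $\ell_1,\dots,\ell_k$ have been made, with gradients $G_i$, points $V_i$ and values $\delta_i$. Let the next $V$ be the conditional mean of $\Pi(Z,w)$ on

$$\Omega_k=\{(Z,w):\ell_i(\Pi(Z,w))\le\ell_i(V_i)\text{ for }i\le k\}.$$

Here $Z$ may range over any finite-dimensional subspace of $\mathcal E$ containing the $G_i$, since the mean does not depend on this choice. Replace the test $\sum t\delta\ge225$ by the test that some convex combination $\bar\ell$ of the cuts has $\bar\ell(0)\ge-14$ and $\|\nabla\bar\ell\|_B\le\frac12$. The same combination of the points $\xi$ then satisfies (4). The count of descent steps and inequality (5) hold for every choice of $V$.

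Suppose that the test fails after $k$ cuts. Then $\bar\ell(0)-28\|\nabla\bar\ell\|_B<-14$ for every $\bar\ell$. By the minimax theorem there is a $U$ with $\|U\|_*\le28$ and $\ell_i(U)\le-14$ for all $i$. The point $U'=(U+M)/2$ satisfies $\ell_i(U')\le\ell_i(V_i)-\delta_i$. It equals $\Pi\zeta$, where $\zeta=\Pi^*B^{-1}U'$ has norm at most $15$. Thus $\Omega_k\supset\zeta+\Sigma$, where

$$\Sigma=\{(Z,w):|\langle G_i,\Pi(Z,w)\rangle|\le\delta_i\text{ for }i\le k\}.$$

Let $\nu'$ be obtained from $\nu$ by changing the standard deviations of $w$ to $\gamma_2/2$. The symmetry of $\Sigma$ and a comparison of densities give

$$\nu(\Omega_k)\ge e^{-450/\gamma_1^2}\,\nu(\Sigma)\ge e^{-450/\gamma_1^2}(\gamma_2/2)^n\,\nu'(\Sigma).$$

By (5), each slab defining $\Sigma$ has a half-width of at least two standard deviations under $\nu'$. Šidák's inequality [19] states that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\nu'(\Sigma)\ge0.95^k$.

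On the other hand, a half-space containing the centroid of a log-concave probability density has mass at least $1/e$ (see [12]). So $\nu(\Omega_k)\le(1-1/e)^k$. Together these bounds give $k=O(\kappa+n\log(n+2))$. Use this count in place of the one in Lemma 2. □

By Theorem 2, the optimal dimension-free exponent for deterministic methods with known $p\ge1$ and $\kappa$ is thus of exact order $k/(p\kappa)$ whenever $\kappa\ge\max(8,p\log(p+2))$. We do not determine it for smaller $\kappa$.

The results have some limits. The rates concern the residual, and no rate is claimed for $|x_k-P_{C^*}x_0|$. Stability does not include every problem with an error bound, as the positive and negative cones of $\ell^2$ show. In $\mathbb R^m$ the gain over cutting planes occurs when $\Gamma$ is small compared with $m$. Finally, the analysis assumes exact arithmetic, the constants are large and have not been optimized, and we make no claim about numerical performance.
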